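# A Short Proof That Training a Single Sigmoidal Neuron Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma (2002) proved that minimizing the quadratic training error of one sigmoidal neuron is NP-hard. After reviewing the related results, we give a short proof by a direct reduction from Vertex Cover. The graph is drawn on the standard simplex, with low desired outputs at its vertices and high desired outputs along its edges. The only estimate needed is the minimum of a quadratic in one variable. The proof works for every monotone activation function with finite limits $\alpha<\beta$, so the symmetry and convexity axioms of the original theorem can be dropped. It also shows, for every constant $c>0$, that it is NP-hard to come within $c(\beta-\alpha)^2$ of the infimum of the total error, or within $c(\beta-\alpha)^2/n$ of the infimum of the average error, where $n$ is the number of inputs.

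## 1 The Complexity of Training One Neuron

Fitting the weights of a feedforward network to given data is NP-hard (Judd, 1990), even for three threshold units (Blum & Rivest, 1992). For one threshold unit, linear programming finds a perfect fit when there is one, but minimizing the number of misclassified patterns is NP-hard (Johnson & Preparata, 1978; Höffgen, Simon, & Van Horn, 1995). A sigmoidal unit adds a difficulty: it can use intermediate outputs to spread a large error over many patterns, so its training error no longer counts mistakes. Hush (1999) proved hardness for the $L_1$ error, and Šíma (2002) settled Hush's conjecture for the quadratic error.

Šíma's reduction starts from Feedback Arc Set and replaces each arc with a bundle of long paths, whose number depends on the activation function. The error along a path is bounded by a case analysis and an iterative re-labeling of the weights. These steps use the symmetry of the activation function and a convexity condition on its lower tail. We are not aware of a published simplification of this proof.

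Other routes to hardness rely on deep theorems or extra assumptions. One can round the outputs, losing a factor of 4, and invoke the inapproximability of the number of misclassifications (Arora, Babai, Stern, & Sweedyk, 1997), which rests on the PCP theorem. Diakonikolas, Kane, Manurangsi, and Ren (2022) rule out constant-factor approximation even for improper learning, assuming that refuting XOR formulas is hard.

The proof below uses no outside result except the NP-completeness of Vertex Cover. Several of its ingredients have precedents. Höffgen et al. (1995) encoded covering problems in a threshold unit, with one kind of pattern charging for the chosen elements and another enforcing the cover (see also Anthony & Bartlett, 1999, Chapter 24). Manurangsi and Reichman (2018) and Goel, Klivans, Manurangsi, and Reichman (2021) followed a similar plan for a rectified linear unit, using its particular shape. Repeating patterns to give them more weight and padding with dummy inputs also appear in their work. Saturating the neuron with large weights, and the expression $y^2+r(1-y)^2$, both occur in Šíma's proof.

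The simplification comes from placing the patterns of an edge *on the segment between its endpoints*. Whatever the weights and the bias are, the output of a monotone neuron on a segment is largest at an endpoint. This observation replaces the paths, the re-labeling, and the case analysis.

## 2 The Neuron and Its Training Error

A *neuron* with $n$ inputs has a weight vector $\mathbf w=(w_0,w_1,\dots,w_n)\in\mathbb R^{n+1}$, where $w_0$ is the *bias*. On input $\mathbf x\in\mathbb R^n$ its *excitation* is

$$\xi(\mathbf w,\mathbf x)=w_0+\sum_{i=1}^n w_ix_i\,, \tag{1}$$

and its *output* is $\sigma(\xi(\mathbf w,\mathbf x))$. The *activation function* $\sigma:\mathbb R\to[\alpha,\beta]$ is fixed throughout. We call it *sigmoidal* if

$$\sigma\text{ is monotone},\qquad \inf\sigma=\alpha<\beta=\sup\sigma\,. \tag{2}$$

Every function admitted by Šíma (2002) satisfies (2). Indeed, his axioms 1–3 imply that, after a shift and possibly a reflection of the argument, $\sigma$ is nondecreasing with limits $\alpha$ and $\beta$. Examples of (2) are the logistic sigmoid, the saturated-linear function, and the Heaviside function.

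A *training set* $T$ consists of $p$ *patterns* $(\mathbf x,d)$, each with an input $\mathbf x\in\mathbb R^n$ and a desired output $d\in[\alpha,\beta]$. The *quadratic training error* is

$$E_T(\mathbf w)=\sum_{(\mathbf x,d)\in T}\bigl(\sigma(\xi(\mathbf w,\mathbf x))-d\bigr)^2 . \tag{3}$$

We study Šíma's decision problem. As in his paper, $\alpha$ and $\beta$ are constants that may be used in writing an instance.

**Minimum Sigmoidal-Unit Error (MSUE)**
*Instance:* A training set $T$ and an error bound $\varepsilon>0$.
*Question:* Does $E_T(\mathbf w)\le\varepsilon$ hold for some $\mathbf w\in\mathbb R^{n+1}$?

It suffices to treat the case

$$\sigma\text{ is nondecreasing},\qquad \lim_{\xi\to-\infty}\sigma(\xi)=0,\qquad \lim_{\xi\to+\infty}\sigma(\xi)=1 . \tag{4}$$

To see this, choose $s\in\{-1,1\}$ so that $f(\xi)=(\sigma(s\xi)-\alpha)/(\beta-\alpha)$ satisfies (4). Given a training set for $f$, replace each desired output $d$ with $\alpha+(\beta-\alpha)d$. The error of the $\sigma$-neuron with weights $s\mathbf w$ on the new set is exactly $(\beta-\alpha)^2$ times that of the $f$-neuron with weights $\mathbf w$ on the old one. We therefore assume (4) in the proofs.

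## 3 Minimizing the Error Is as Hard as Vertex Cover

**Theorem 1** *For every sigmoidal activation function, MSUE is NP-hard.*

**Proof:** A *vertex cover* of a graph $G$ is a set of vertices that contains an endpoint of every edge. Let $\tau(G)$ be the least size of such a set. The following problem is NP-complete (Karp, 1972).

**Vertex Cover (VC)**
*Instance:* A simple undirected graph $G=(V,A)$ with $V=\{1,\dots,n\}$, and a positive integer $a$.
*Question:* Is $\tau(G)\le a$?

### 3.1 The Construction of Training Set $T(G)$

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$, and put $r=2n$. The training set $T(G)$ contains the pattern

$$(\mathbf e_v,\ 0) \tag{5}$$

for each vertex $v$, and the $r$ patterns

$$\bigl((1-t)\,\mathbf e_u+t\,\mathbf e_v,\ 1\bigr),\qquad t=\tfrac1{r+1},\tfrac2{r+1},\dots,\tfrac r{r+1}, \tag{6}$$

for each edge $\{u,v\}$. These $n+r|A|$ patterns are distinct and can be written down in polynomial time. The error bound is $\varepsilon=a+\frac12$.

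### 3.2 A Small Cover Gives a Small Error

Let $C$ be a vertex cover of size $\tau(G)$. Put $w_0=-K$, $w_v=K^2$ for $v\in C$, and $w_v=0$ for the other vertices, so that

$$\xi(\mathbf w,\mathbf x)=K^2\sum_{v\in C}x_v-K .$$

Let $K\to\infty$. The output on a training input tends to 1 if that input has a positive coordinate in $C$, and to 0 otherwise. Every input in (6) has such a coordinate, because $C$ is a cover. Hence the error tends to 1 on the patterns (5) with $v\in C$, and to 0 on all other patterns. This gives

$$\inf_{\mathbf w}E_{T(G)}(\mathbf w)\le\tau(G). \tag{7}$$

In particular, if $\tau(G)\le a$, then some $\mathbf w$ has error at most $\varepsilon$.

### 3.3 A Small Error Gives a Small Cover

Let $\mathbf w$ be any weight vector. Let each edge *choose* its endpoint of larger weight, taking the smaller index in case of a tie. The chosen vertices form a vertex cover $C(\mathbf w)$.

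For each $v\in C(\mathbf w)$, fix one edge $\{u,v\}$ that chose $v$, and let $y=\sigma(w_0+w_v)$ be the output on $\mathbf e_v$. Since $w_u\le w_v$, each of the $r$ inputs on this edge has excitation

$$w_0+(1-t)w_u+tw_v\le w_0+w_v\,,$$

and hence output at most $y\le1$. The pattern of $v$ and the $r$ patterns of this edge therefore have total error at least

$$y^2+r(1-y)^2=\frac r{r+1}+(r+1)\Bigl(y-\frac r{r+1}\Bigr)^2\ \ge\ \frac r{r+1}\,. \tag{8}$$

An edge chooses only one vertex, so summing (8) over $v\in C(\mathbf w)$ counts no pattern twice. Since $|C(\mathbf w)|\le n$ and $r=2n$, we obtain

$$E_{T(G)}(\mathbf w)\ \ge\ |C(\mathbf w)|-\frac{|C(\mathbf w)|}{r+1}\ >\ |C(\mathbf w)|-\frac12\,. \tag{9}$$

If $E_{T(G)}(\mathbf w)\le\varepsilon=a+\frac12$, then $|C(\mathbf w)|<a+1$, and so $\tau(G)\le a$. Thus the VC instance and the MSUE instance have the same answer. $\square$

### 3.4 Approximating the Infimum

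Šíma (2002, Corollary 2) also proved hardness within $(\beta-\alpha)^2$ for the total error and within $5(\beta-\alpha)^2/(12n)$ for the average error. Inequalities (7) and (9) give both results with arbitrary constants.

**Corollary 2** *Fix a sigmoidal activation function and a constant $c>0$. Given a training set $T$ of $p$ patterns for a neuron with $n$ inputs, it is NP-hard to find weights $\mathbf w$ for which $E_T(\mathbf w)$ is within $c(\beta-\alpha)^2$ of its infimum. It is also NP-hard to find weights for which $E_T(\mathbf w)/p$ is within $c(\beta-\alpha)^2/n$ of its infimum.*

**Proof:** Fix an integer $q\ge c+\frac12$. Given a graph $G$, let $H$ consist of $q$ disjoint copies of $G$, so that $\tau(H)=q\,\tau(G)$. If $E_{T(H)}(\mathbf w)$ is within $c$ of its infimum, then (9) and (7), applied to $H$, give

$$q\,\tau(G)\le|C(\mathbf w)|<E_{T(H)}(\mathbf w)+\tfrac12\le q\,\tau(G)+c+\tfrac12\le q\,(\tau(G)+1).$$

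Hence $\tau(G)=\lfloor |C(\mathbf w)|/q\rfloor$. The set $C(\mathbf w)$ is found by one comparison of weights per edge, without evaluating $\sigma$. This proves the first claim.

For the second claim, append zero coordinates to the inputs of $T(H)$ until the dimension $n$ equals the number $p$ of patterns. The added weights do not affect the error. A tolerance of $c/n$ on the average error is now a tolerance of $c$ on the total error, so the same argument applies. $\square$

**Remark.** The inputs in Šíma's reduction lie in $\{-1,0,1\}^n$ and have at most two nonzero coordinates. This is not part of his theorem, but both results above also hold under this restriction. Keep $r=2|V|$, give each edge $\{u,v\}$ with $u<v$ its own $r$ new coordinates $j$, and replace (6) with the $r$ pairs of patterns

$$(\mathbf e_u+\mathbf e_j,\ 1),\qquad(\mathbf e_v-\mathbf e_j,\ 1).$$

The two excitations in a pair have mean $w_0+(w_u+w_v)/2$. In Section 3.2, setting $w_j=(w_v-w_u)/2$ makes both equal to this mean, which tends to $+\infty$, so (7) holds. In Section 3.3, at least one excitation in each pair is at most the mean, and hence at most $w_0+\max(w_u,w_v)$, so (8) and (9) hold.

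## 4 Conclusions

The hardness of training one sigmoidal neuron follows from the monotonicity and the finite limits of its activation function. Monotonicity forces the output at some endpoint of each edge to be at least as high as the outputs along that edge. The finite limits make each such endpoint cost almost exactly one unit of error. For every activation function satisfying (4), the same training set $T(G)$ therefore has an error infimum within $\frac12$ of the vertex cover number of $G$. No continuity, symmetry, or convexity is needed.

## References

Anthony, M., & Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge, UK: Cambridge University Press.

Arora, S., Babai, L., Stern, J., & Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences, 54*(2), 317–331.

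Blum, A. L., & Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks, 5*(1), 117–127.

Diakonikolas, I., Kane, D., Manurangsi, P., & Ren, L. (2022). Hardness of learning a single neuron with adversarial label noise. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics, PMLR 151* (pp. 8199–8213).

Goel, S., Klivans, A., Manurangsi, P., & Reichman, D. (2021). Tight hardness results for training depth-2 ReLU networks. In *Proceedings of the 12th Innovations in Theoretical Computer Science Conference.* arXiv:2011.13550.

Höffgen, K.-U., Simon, H.-U., & Van Horn, K. S. (1995). Robust trainability of single neurons. *Journal of Computer and System Sciences, 50*(1), 114–125.

Hush, D. R. (1999). Training a sigmoidal node is hard. *Neural Computation, 11*(5), 1249–1260.

Johnson, D. S., & Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science, 6*(1), 93–107.

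Judd, J. S. (1990). *Neural Network Design and the Complexity of Learning.* Cambridge, MA: MIT Press.

Karp, R. M. (1972). Reducibility among combinatorial problems. In R. E. Miller & J. W. Thatcher (Eds.), *Complexity of Computer Computations* (pp. 85–103). New York: Plenum Press.

Manurangsi, P., & Reichman, D. (2018). The computational complexity of training ReLU(s). arXiv:1810.04207.

Šíma, J. (2002). Training a single sigmoidal neuron is hard. *Neural Computation, 14*(11), 2709–2728.
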